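# When does the Dirac-GAN Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirac-GAN is the standard example of non-convergent GAN training. Its gradient flow moves on circles, and alternating gradient descent is commonly taken to cycle as well. In this paper, we show that alternating gradient descent in fact converges for the original GAN loss if the discriminator receives more updates than the generator. This holds without regularization, from any bounded set of initializations, for all small constant learning rates. The distance to the equilibrium after $k$ rounds is $\Theta(k^{-1/6})$. With equal numbers of updates, the equilibrium is repelling for small learning rates and attracting in an explicit window of large ones. We explain these results by an exact identity: each update changes a weighted area by a Bregman divergence of the derivative of the loss. We then determine the behavior at small learning rates for every analytic loss with nonzero slope and curvature at the origin. Among these losses, only the quadratic ones can produce stable cycles. Finally, we give a two-dimensional variant on which no choice of loss or update schedule leads to convergence.

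## 1. Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) are usually trained by alternating gradient descent (AltGD), with $n_g$ generator updates and $n_d$ discriminator updates per round. Mescheder et al. (2018) introduced the two-parameter Dirac-GAN to show that training can fail arbitrarily close to the equilibrium. They proved non-convergence for the gradient flow and for simultaneous gradient descent. For AltGD, they showed that the eigenvalues of the Jacobian lie on the unit circle unless the learning rate is large. They considered sublinear convergence very unlikely and reported stable cycles in simulations. The example has since become a common point of reference (Becker et al., 2022; Huang et al., 2024).

For the linearized dynamics, the loss $f$, the learning rate $h$ and the numbers of updates matter only through the product $\sqrt{n_gn_d}\,hf'(0)$. We ask whether this is also true of the algorithm itself. *Can the shape of the loss, or the way the updates are divided between the players, decide whether the Dirac-GAN converges?* Table 1 shows that both can.

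| Loss $f(t)$ | $n_d<n_g$ | $n_d=n_g$ | $n_d>n_g$ |
|---|---|---|---|
| $-\log(1+e^{-t})$ (original GAN) | repelling | repelling | converges, $k^{-1/6}$ |
| $-e^{-t}$ (KL, squared Hellinger) | converges, $k^{-1/4}$ | converges, $k^{-1/4}$ | converges, $k^{-1/4}$ |
| $\tanh t$ (total variation) | repelling | repelling | repelling |
| $t$ (Wasserstein), $t-t^2/4$ (Pearson) | conservative | conservative | conservative |

*Table 1. AltGD near the equilibrium of the unregularized Dirac-GAN, for small constant learning rates. The $f$-GAN losses are those of Nowozin et al. (2016), up to constants. "Conservative" means that a weighted area is preserved.*

To our knowledge, earlier work settles only the case of linear $f$. The game is then bilinear, and AltGD conserves volume and a modified energy (Bailey et al., 2020). The convergence results of Nagarajan & Kolter (2017) and Wang & Chizat (2023) require the Jacobian of the gradient field to have a nonzero symmetric part, which the Dirac-GAN lacks. Grimmer et al. (2020) compute first Lyapunov coefficients for continuous-time models of minimax algorithms.

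Closest to our question, Rosca et al. (2021) derive modified differential equations for simultaneous and alternating updates, and use them to explain the divergence of simultaneous updates on the Dirac-GAN. Their equations discard terms of order $h^3$ per round. For the original GAN loss, we find that the net drift has order $h^3$ if $n_d\ne n_g$ and order $h^4$ if $n_d=n_g$.

Volume arguments in games were also used by Cheung & Piliouras (2019) and Flokas et al. (2019), and weighted areas go back to the Bendixson–Dulac criterion. We combine this idea with classical normal forms and averaging (Kuznetsov, 2004; Hairer et al., 2006).

We make the following contributions:

- We derive an exact formula for the change of a weighted area under a gradient update.
- We determine the local behavior of AltGD for the original loss, for all $n_g,n_d$ and all but finitely many learning rates. For $n_d>n_g$ we also prove convergence from arbitrary bounded sets.
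- We extend the classification to general analytic losses, with exact rates.

The proofs are given in the supplementary material.

## 2. Drift in alternating training

### 2.1. Background

The Dirac-GAN has data distribution $\delta_0$, generator distribution $\delta_\theta$ and a linear discriminator with slope $\psi$. Up to a constant, its objective is $f(\theta\psi)$. One *round* of AltGD consists of $n_g$ updates of the first kind below, followed by $n_d$ updates of the second kind:
$$\theta\leftarrow\theta-hf'(\theta\psi)\psi,\qquad \psi\leftarrow\psi+hf'(\theta\psi)\theta .$$
We assume that $f$ is real analytic and that $f'(0)>0$. The case $f'(0)<0$ reduces to this one by reflecting $f$ and $\psi$. Let
$$g=\frac{f'}{f'(0)},\qquad \alpha=\sqrt{n_gn_d}\,hf'(0),\qquad \nu_g=\frac1{n_g},\qquad \nu_d=\frac1{n_d}.$$
In the coordinates $x=(n_d/n_g)^{1/4}\theta$ and $y=(n_g/n_d)^{1/4}\psi$, with $u=xy$, the updates become
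$$x\leftarrow x-\nu_g\alpha\,g(u)\,y,\qquad y\leftarrow y+\nu_d\alpha\,g(u)\,x. \tag{1}$$

We write $F$ for the operator of one round. Its Jacobian at the origin has determinant $1$ and trace $2-\alpha^2$. For $\alpha>2$ the origin is therefore linearly unstable, so we assume $0<\alpha<2$ throughout. The Jacobian then preserves the positive definite form
$$E=x^2+y^2-\alpha xy$$
and has eigenvalues $\lambda,\bar\lambda=e^{\pm i\Omega}$, where $\alpha=2\sin(\Omega/2)$.

**Definition 2.1.** The equilibrium is *attracting with rate $k^{-p}$* if it is stable and every other orbit that starts close enough has norm $\Theta(k^{-p})$ after $k$ rounds. It is *repelling* if it has a neighborhood that every other orbit leaves. We call $\alpha$ *$j$-nonresonant* if none of $\lambda^2,\lambda^4,\dots,\lambda^{2j+2}$ equals $1$.

For fixed $j$, nonresonance excludes finitely many values of $\alpha$. None of them is smaller than $2\sin\frac{\pi}{2j+2}$.

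### 2.2. Where does the drift come from?

The gradient flow of each player preserves the weighted area
$$d\mu=\frac{dx\,dy}{g(xy)} .$$
A finite step generally does not. The error is described by the Bregman divergence
$$B_g(u,u')=g(u')-g(u)-g'(u)(u'-u).$$

**Lemma 2.2.** *An update of either player that changes $xy$ from $u$ to $u'$ multiplies the area element $d\mu$ by*
$$1-\frac{B_g(u,u')}{g(u')}. \tag{2}$$

Hence $\mu$ is preserved if $f'$ is affine, and contracted if $f'$ is strictly convex.

The original loss has $g(u)=1-\tanh(u/2)$, with an inflection point at the equilibrium. Contraction for $u>0$ and expansion for $u<0$ then cancel to leading order. To see what remains, note that the sum of the $B_g$ over one player's turn is the error of a Riemann sum for $\int g'$. The discriminator moves $u$ up and the generator moves it down, so their errors enter with opposite signs. The player with more updates makes the smaller error. This is why the sign of $n_d-n_g$ matters.

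## 3. Training strategies for the original loss

In this section $f(t)=-\log(1+e^{-t})$, so that $\alpha=\sqrt{n_gn_d}\,h/2$.

### 3.1. Unequal numbers of updates

**Theorem 3.1.** *Let $\alpha$ be $3$-nonresonant. If $n_d<n_g$, the equilibrium is repelling. If $n_d>n_g$, it is attracting with rate $k^{-1/6}$, and every nearby nonzero orbit satisfies*
$$E_k\sim\frac{4-\alpha^2}{\alpha}\left(\frac{16}{5\,(n_g^{-2}-n_d^{-2})\,k}\right)^{1/3}. \tag{3}$$

The effect is easy to miss in a simulation. For $n_g=1$, $n_d=5$ and $h=0.1$, the mean relative decrease of $E$ per round is about $2\cdot10^{-6}E^3$ near the equilibrium.

A larger discriminator learning rate does not have the same effect as more discriminator updates. With separate rates $h_g$ and $h_d$, a rescaling again gives (1), now with $h=\sqrt{h_gh_d}$. The ratio $h_d/h_g$ thus has no influence on convergence.

### 3.2. Equal numbers of updates

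**Theorem 3.2.** *Let $n_g=n_d=n$ and let $\alpha$ be $4$-nonresonant. The equilibrium is attracting with rate $k^{-1/8}$ if*
$$2<\alpha^2<\frac{12n^2+13}{3n^2+5},$$
*and repelling if $\alpha^2$ lies outside the closure of this interval.*

For one update per player, the window is $2\sqrt2<h<5/\sqrt2$. At small learning rates, the apparent cycles near the equilibrium are outward spirals.

### 3.3. Distant initializations and annealing

Convergence for $n_d>n_g$ is not confined to a small neighborhood.

**Theorem 3.3.** *Let $n_d>n_g$. For every $R>0$ there is $\bar h>0$ such that the following holds whenever $0<\|(\theta_0,\psi_0)\|\le R$.*

1. *For every constant learning rate $h\le\bar h$, we have $\|(\theta_k,\psi_k)\|=\Theta(k^{-1/6})$.*
2. *If round $k$ uses the learning rate $h_k$, where $\bar h\ge h_0\ge h_1\ge\dots>0$, then the iterates converge to the equilibrium if and only if $\sum_kh_k^3=\infty$.*

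In particular, the usual annealing schedules with $\sum h_k^2<\infty$ prevent a convergence that a constant learning rate would deliver.

## 4. General convergence results

### 4.1. Arbitrary losses

Unless $f$ is a polynomial of degree at most two, we can write
$$g(u)=1+bu+cu^m+c_+u^{m+1}+O(u^{m+2}),\qquad m\ge2,\quad c\neq0 .$$
The original loss has $b=-\frac12$, $m=3$, $c=\frac1{24}$ and $c_+=0$.

**Theorem 4.1.** *If $f$ is a polynomial of degree at most two, then $F$ preserves $\mu$ near the equilibrium, which is therefore not asymptotically stable. For almost every $\alpha$, the equilibrium is stable and almost every nearby orbit is recurrent.*

*For every other $f$, define $\gamma$ and $j$ by the following table.*

| Case | $\gamma$ | $j$ | Condition on $\alpha$ |
|---|---|---|---|
| $m$ even | $c$ | $m$ | $m$-nonresonant |
| $m$ odd, $n_d\ne n_g$ | $c\,(n_d-n_g)$ | $m$ | $m$-nonresonant |
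| $m$ odd, $n_d=n_g$, $c_+\neq0$ | $c_+$ | $m+1$ | small enough |
| $m$ odd, $n_d=n_g$, $c_+=0$ | $bc$ | $m+1$ | small enough |

*The equilibrium is attracting with rate $k^{-1/(2j)}$ if $\gamma>0$, and repelling if $\gamma<0$.*

The general theory of Mescheder et al. (2018) assumes $f'(0)\ne0$ and $f''(0)<0$. Under this assumption $\gamma$ never vanishes, so the classification is complete for small learning rates: unless the loss is quadratic, the equilibrium attracts or repels.

Convexity of $f'$ again gives convergence from far away, now for any numbers of updates.

**Theorem 4.2.** *Assume $f'>0$ and $f'''>0$ on $\mathbb R$. Then Theorem 3.3 holds for all $n_g,n_d$, with the rate $k^{-1/4}$ and the condition $\sum_kh_k^2=\infty$.*

### 4.2. A counterexample for all losses and schedules

The conclusion of Mescheder et al. (2018) that unregularized training need not converge remains valid. To obtain a counterexample that is insensitive to the loss and the schedule, it suffices to add one dimension.

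**Lemma 4.3.** *Consider the Dirac-GAN with $\theta,\psi\in\mathbb R^2$ and linearly independent $\theta_0,\psi_0$. Let each player use any differentiable loss of $\psi^{\mathsf T}\theta$. Then gradient updates made one player at a time do not converge to the origin, whatever their order and learning rates.*

## 5. Conclusion

We showed that the behavior of AltGD on the Dirac-GAN depends on information that neither the gradient flow nor the Jacobian contains. For the original loss and small learning rates, AltGD is locally convergent exactly when $n_d>n_g$. The drift is slow, and by Lemma 4.3 it cannot replace regularization. Our results leave open the resonant learning rates and the endpoints of the window in Theorem 3.2. For odd $m$ and $n_d=n_g$, they also leave open general losses at large learning rates and the degenerate case $b=c_+=0$.

---

# Supplementary Material

## A. Preliminaries

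We identify the plane with $\mathbb C$ and write $\langle\cdot\rangle$ for the mean over an angle. Let $e^{\Delta}$ be the factor by which one round multiplies $d\mu$. We call $\Delta$ the *distortion*. Note that $F$ is odd and the density of $\mu$ is even.

### A.1. Distortion determines stability

Let $\alpha$ be $j$-nonresonant. Poincaré's normal form procedure gives an odd local diffeomorphism $\Psi$ with
$$z':=\Psi^{-1}F\Psi(z)=\lambda z\,(1+a_1|z|^2+\dots+a_j|z|^{2j})+O(|z|^{2j+3}). \tag{4}$$
Indeed, after diagonalizing the linear part, one removes the monomials $z^p\bar z^q$ with $p-q\ne1$ in order of increasing degree. Each is removed by a substitution of the same degree, which requires division by $\lambda^{p-q}-\lambda$. This number is nonzero because $p-q-1$ is even and has modulus at most $2j+2$.

**Lemma A.1.** *Let $\Psi$ be a smooth odd local diffeomorphism satisfying (4). Let $A(r)$ be the mean of $\Delta\circ\Psi$ over $|z|=r$, and assume $A(r)=ar^{2j}+o(r^{2j})$. Then*
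$$|z'|^2=|z|^2+\frac{a}{j+1}|z|^{2j+2}+O(|z|^{2j+4}). \tag{5}$$
*If $a>0$, the equilibrium is repelling. If $a<0$, it is attracting and $|z_k|^{2j}\sim(j+1)/(j|a|k)$.*

*Proof.* Put $I=|z|^2$. The polynomial part of (4) commutes with rotations. It maps $I$ to some $\phi(I)$ and has Jacobian determinant $\phi'(I)$. If $\rho$ is the density of $\mu$ in the coordinate $z$, then
$$\Delta\circ\Psi(z)=\log\phi'(I)+\log\rho(z')-\log\rho(z)+O(I^{j+1}).$$
Suppose $\phi(I)=I+\kappa I^{p+1}+O(I^{p+2})$ with $1\le p\le j$. The circular mean of $\log\rho$ is a Lipschitz function of $I$. The mean of $\log\rho(z')-\log\rho(z)$ is therefore $O(I^{p+1})$, and
$$A=(p+1)\kappa I^p+O(I^{p+1}).$$
By induction on $p$, we get $\kappa=0$ for $p<j$ and $\kappa=a/(j+1)$ for $p=j$. This proves (5).

If $a\neq0$, then by (5) the modulus is strictly monotone along nonzero orbits in a small disc and has no positive limit there. For $a<0$, (5) also gives $I_{k+1}^{-j}-I_k^{-j}\to j|a|/(j+1)$. ∎

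### A.2. Averaging on a large disc

For Theorems 3.3 and 4.2 we need a version of (4) that is uniform in $\alpha$ and valid far from the origin. Assume $g>0$ on $\mathbb R$. With $z=x+iy$, we have $F=F_\alpha=\mathrm{id}+\alpha v+O(\alpha^2)$, where $v=i\,g(xy)\,z$.

**Lemma A.2.** *Fix $N\ge2$ and a closed disc around $0$. For small $|\alpha|$ there are odd embeddings $\Psi_\alpha$ of a neighborhood of the disc such that $|\Psi_0(z)|=|z|$ and*
$$\Psi_\alpha^{-1}F_\alpha\Psi_\alpha(z)=G_\alpha(z)+O(|\alpha|^N|z|^N)$$
*on the disc. Here $G_\alpha$ commutes with rotations, and all maps are smooth in $(\alpha,z)$.*

*Proof.* We work on a slightly larger disc and write $\varphi$ for the polar angle.

*Step 1: the flow.* Let $\omega(|z|^2)=\langle1/g\rangle^{-1}$ and
$$\zeta(z)=\frac1{2\pi}\int_0^{2\pi}t\,\Big(\frac\omega g-1\Big)(e^{it}z)\,dt .$$
The function $\zeta$ is smooth and even, and $1+\partial_\varphi\zeta=\omega/g>0$. Hence $z\mapsto ze^{i\zeta(z)}$ is an odd diffeomorphism that preserves circles. It turns $v$ into $i\omega z$, which we again call $v$.

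*Step 2: the Taylor polynomial.* The matrix $(F_\alpha'(0)-\mathrm{id})/\alpha$ has simple eigenvalues close to $\pm i$. A linear substitution $\mathrm{id}+O(\alpha)$ therefore turns $F_\alpha'(0)$ into multiplication by $\lambda=1+i\alpha+O(\alpha^2)$.

We now remove the monomials $z^p\bar z^q$ with $p-q\ne1$ and $p+q<N$ as in Section A.1. Their coefficients are $O(\alpha^2)$ because $v$ commutes with rotations. The divisors are $i\alpha(p-q-1)+O(\alpha^2)$. Each substitution is thus $\mathrm{id}+O(\alpha)$ and smooth in $\alpha$. In particular, it embeds the disc and changes $F_\alpha$ only by $O(\alpha^2)$.

*Step 3: the remainder.* We now have $F_\alpha=G_\alpha+\alpha^pW_\alpha$ with $p=2$, where $G_\alpha(z)=\langle e^{-it}F_\alpha(e^{it}z)\rangle$ is the rotational average. The field $W_\alpha$ has average zero and vanishes to order $N$ at $0$.

Conjugation by $\mathrm{id}+\alpha^{p-1}Z$ adds $\alpha^p(v'Z-Z'v)+O(\alpha^{p+1})$ to $F_\alpha$. To remove $W_0$, we must solve
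$$\omega(\partial_\varphi-i)Z-\mathcal NZ=W_0,\qquad \mathcal NZ:=2i\omega'z\operatorname{Re}(\bar zZ).$$
On fields of average zero, $\omega(\partial_\varphi-i)$ has the inverse
$$\mathcal SW(z)=\frac1{2\pi\omega}\int_0^{2\pi}t\,e^{-it}W(e^{it}z)\,dt .$$
Since $\mathcal N$ commutes with $\mathcal S$ and $\mathcal N^2=0$, a solution is $Z=\mathcal SW_0+\mathcal S^2\mathcal NW_0$. It is smooth and odd, and vanishes to order $N$ at $0$. The conjugation therefore raises $p$ by one and preserves the result of Step 2. We repeat until $p=N$. ∎

## B. Proofs of the basic results

**Proof of Lemma 2.2.** An update in (1) gives $u'=u+\tau g(u)$, where $\tau=-\nu_g\alpha y^2$ or $\tau=\nu_d\alpha x^2$. In both cases its Jacobian determinant is $1+\tau g'(u)$. Hence $d\mu$ is multiplied by
$$\frac{(1+\tau g'(u))\,g(u)}{g(u')}=\frac{g(u)+g'(u)(u'-u)}{g(u')},$$
which is (2). ∎

**Proof of Lemma 4.3.** Each update adds a multiple of one of the vectors $\theta,\psi$ to the other. Thus $\det(\theta,\psi)$ is conserved, like the angular momentum in the leapfrog method. It follows that $\|\theta_k\|\|\psi_k\|\ge|\det(\theta_0,\psi_0)|>0$. ∎

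**Proof of Theorem 4.1 for degree at most two.** Here $B_g=0$, so $F$ is a local diffeomorphism preserving $\mu$. It cannot shrink a neighborhood of the origin to a point.

By a theorem of Herman, an elliptic fixed point of a smooth area-preserving planar diffeomorphism is stable if its rotation number is Diophantine (Fayad & Krikorian, 2009). We apply this local result in the coordinates $\big(x,\int_0^y dt/g(xt)\big)$, in which $\mu$ is the ordinary area. The rotation number $\Omega/2\pi$ is Diophantine for almost every $\alpha$. Stability gives a forward invariant neighborhood of finite measure, to which Poincaré's recurrence theorem applies. ∎

**Proof of the first two rows of Theorem 4.1.** Write $B_m$ for the Bregman divergence of $u^m$. By Lemma 2.2,
$$\Delta=-c\sum B_m(u,u')+O(|z|^{2m+2}), \tag{6}$$
where the sum runs over the updates of one round. To this accuracy, we may replace the updates and $\Psi$ by their linearizations. We scale $\Psi$ so that its linearization satisfies $E=|z|^2$.

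Let $s=\sqrt{1-\alpha^2/4}$ and parameterize each turn by $t\in[-\frac12,\frac12]$.

- During the generator's turn, $u=y(X-t\alpha y)$, where $X=x-\alpha y/2$ and $X^2+s^2y^2=E$.
- During the discriminator's turn, $u=x'(Y+t\alpha x')$, where $x'=x-\alpha y$, $Y=y+\alpha x'/2$ and $Y^2+s^2x'^2=E$.

Let $(q,sp)$ be uniform on the unit circle and put $U(t)=p(q+t\alpha p)$. For $E=1$, the two turns are then distributed like $-U$ and $U$, respectively. With $t_i=i/n-\frac12$, define
$$\beta(n)=\Big\langle\sum_{i=0}^{n-1}B_m\big(U(t_i),U(t_{i+1})\big)\Big\rangle .$$
Lemma A.1 applies with $j=m$ and
$$a=-c\,\big(\beta(n_d)+(-1)^m\beta(n_g)\big). \tag{7}$$
If $m$ is even, $\beta>0$ by strict convexity of $u^m$. This proves the first row.

For odd $m$, it remains to show that $\beta$ is strictly increasing. This is a monotonicity property of trapezoidal sums (cf. Bennett & Jameson, 2000), which we prove directly. The function
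$$\chi(t)=\Big\langle\frac{d}{dt}U(t)^m\Big\rangle=m\alpha\,\big\langle p^{m+1}(q+t\alpha p)^{m-1}\big\rangle$$
is an even polynomial of degree $m-1\ge2$ with nonnegative coefficients. Since $\chi(-\frac12)=\chi(\frac12)$, its left Riemann sums are trapezoidal sums. Therefore
$$-\beta(n)=\frac1n\sum_{i=0}^{n-1}\chi(t_i)-\int\chi=\int K_n\,\chi'', \tag{8}$$
where the integrals are over $[-\frac12,\frac12]$ and $K_n(t)=\frac12(t-t_i)(t_{i+1}-t)$ on $[t_i,t_{i+1}]$.

The function $\chi''$ is nonzero, nonnegative and nondecreasing in $|t|$. It is thus a positive mixture of indicators of the sets $\{|t|\ge\frac12-w\}$ with $0<w\le\frac12$. Such an indicator contributes $2n^{-3}\kappa(nw)$ to (8), where
$$\kappa(N+\xi)=\frac N{12}+\frac{\xi^2}4-\frac{\xi^3}6\qquad(N\in\mathbb N_0,\ 0\le\xi<1).$$
For $t=N+\xi>0$ we have
$$3\kappa(t)-t\kappa'(t)=N\Big(\frac14-\frac{\xi(1-\xi)}2\Big)+\frac{\xi^2}4>0 .$$
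So $\kappa(t)/t^3$ is strictly decreasing, and (8) is strictly decreasing in $n$. ∎

**Proof of Theorem 3.1.** For $m=3$ we have $\chi''=6\alpha^3\langle p^6\rangle=15\alpha^3/(8s^6)$ and $\int K_n=1/(12n^2)$. With $c=1/24$, equations (7) and (8) give
$$a=-\frac{5\alpha^3(\nu_g^2-\nu_d^2)}{12(4-\alpha^2)^3}.$$
Lemma A.1 now yields both assertions, including (3). ∎

## C. Equal numbers of updates

In this section we prove Theorem 3.2 and the last two rows of Theorem 4.1. Let $m$ be odd, $n_g=n_d=n$ and $\nu=1/n$. The coefficient (7) vanishes, so we compute $A(r)$ to order $r^{2m+2}$. We write
$$\alpha=2\cos\eta,\qquad s=\sin\eta,\qquad\Lambda=2-\alpha^2,\qquad l=m-2 .$$
Nonresonance implies $\Lambda\ne0$.

### C.1. The distortion of one turn

Consider a turn that starts at distance $O(r)$ from the origin and visits $u_0,\dots,u_n$. Put
$$M=\frac{u_0+u_n}2,\qquad L=u_n-u_0,\qquad\delta=\nu L .$$
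By Lemma 2.2, its distortion is
$$-c\sum_{i<n}B_m(u_i,u_{i+1})(1-bu_{i+1})-c_+\sum_{i<n}B_{m+1}(u_i,u_{i+1})+O(r^{2m+4}). \tag{9}$$

The second differences of the $u_i$ equal $b\delta^2+O(r^6)$. Let $w_i=i-\frac{n-1}2$. Up to $O(r^6)$, step $i$ therefore has length and midpoint
$$\delta_i=\delta+b\delta^2w_i,\qquad \bar u_i=M+\delta w_i+\frac b2\delta^2\Big(w_i^2-\frac{n^2-1}4\Big).$$
Taylor expansion at the midpoint gives
$$\frac{B_m(u_i,u_{i+1})}{m(m-1)}=\frac12\delta_i^2\bar u_i^{\,l}-\frac l{12}\delta_i^3\bar u_i^{\,l-1}+\frac{l(l-1)}{48}\delta_i^4\bar u_i^{\,l-2}+\dots$$
We now use $\sum w_i=0$ and $\sum w_i^2=n(n^2-1)/12$. The first sum in (9) becomes
$$m(m-1)\,P(M,L)\,\Big(1-b\Big(M+\frac{\nu L}2\Big)\Big), \tag{10}$$
where $P=P_1+P_2+P_3$ and
$$P_1=\frac\nu2L^2M^l,\qquad P_2=-\frac{l\nu^2}{12}L^3M^{l-1},\qquad P_3=\frac{l(l-1)\nu}{48}L^4M^{l-2}.$$
Three further multiples of $bl\delta^4M^{l-1}\sum w_i^2$ arise from $\delta_i$, from $\bar u_i$ and from $1-bu_{i+1}$. Their coefficients are $1,-\frac12,-\frac12$, so they cancel.

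Apart from $O(r^{2m+4})$, the terms omitted from (10) are homogeneous polynomials in $(M,L)$ of degrees $m$ and $m+1$. They are divisible by $L^5$, and their coefficients do not depend on $\alpha$. For $m=3$ there are none.

### C.2. Normal coordinates to third order

For $\epsilon=\pm1$, let $H_\epsilon(p,q)=(q,-\tilde p)$, where $\tilde p$ results from $n$ updates $p\leftarrow p-\nu\alpha g(\epsilon pq)q$. Then $F=-H_-\circ H_+$, and $u=\epsilon pq$ during both turns. Summing the updates gives
$$\tilde p=p-\alpha q\Big(1+b\Big(M-\frac{\nu L}2\Big)\Big)+O(r^5). \tag{11}$$

Let $Y(\xi)=2\cos\xi$, and let subscripts $\pm$ on functions of $\xi$ denote evaluation at $\xi\pm\eta$. We look for a function $W$ such that the curves
$$\Gamma_\epsilon(r,\xi)=\big(rY_--\epsilon br^3W_-,\ \ rY+\epsilon br^3W\big)$$
satisfy
$$H_\epsilon\big(\Gamma_\epsilon(r,\xi)\big)=\Gamma_{-\epsilon}(r,\xi+\eta)+O(r^5). \tag{12}$$
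Put $C=\cos2\xi$ and $S=\sin2\xi$. To leading order, the turn starting at $\Gamma_\epsilon(r,\xi)$ has $L=\epsilon r^2L_0$ and $M=\epsilon r^2M_0$, where
$$L_0=-2\alpha(1+C),\qquad M_0=2sS .$$
By (11), condition (12) holds if
$$W_++W_-+\alpha W=-\alpha Y\Big(M_0-\frac{\nu L_0}2\Big)=-\alpha\big[2s(\sin\xi+\sin3\xi)+\nu\alpha(3\cos\xi+\cos3\xi)\big].$$
The left side multiplies first harmonics by $2\alpha$ and third harmonics by $-\alpha\Lambda$. We can thus take
$$W=-s\sin\xi-\tfrac32\nu\alpha\cos\xi+\frac{2s\sin3\xi+\nu\alpha\cos3\xi}{\Lambda}.$$

With $z=re^{i\xi}$, the map $\Gamma_+$ is an odd polynomial in $z,\bar z$ with invertible linear part. By (12), it conjugates $F$ to a rotation up to $O(r^5)$. The remaining steps of the normal form procedure therefore give (4) with $\Psi=\Gamma_++O(r^5)$.

From $L=\epsilon q(\tilde p-p)$ and $M=\epsilon q(p+\tilde p)/2$ we now obtain
$$L=\epsilon r^2L_0+br^4L_1+O(r^6),\qquad M=\epsilon r^2M_0+br^4M_1+O(r^6), \tag{13}$$
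where
$$\begin{aligned}
L_1&=Y(W_++W_--\alpha W)=-\frac{4\alpha s^2}{\Lambda}\big[2sS(1+2C)+\nu\alpha(1+C)(2C-1)\big],\\
M_1&=\tfrac12\big[W(Y_--Y_+)+Y(W_+-W_-)\big]=s\Big(2C-\frac{\alpha^2}\Lambda\Big)(\nu\alpha S-2sC).
\end{aligned}$$

### C.3. The mean distortion

We insert (13) into (9) and (10), average over $\xi$, and add the two turns $\epsilon=\pm1$. The terms of order $r^{2m}$ cancel because $m$ is odd. This leaves
$$A(r)=-2\big[m(m-1)\,bc\,T+c_+T_+\big]\,r^{2m+2}+O(r^{2m+4}). \tag{14}$$
Here
$$T_+=\tfrac\nu2m(m+1)\langle L_0^2M_0^{m-1}\rangle+O(\alpha^3)$$
is positive and of exact order $\alpha^2$ as $\alpha\to0$. Since $L_0$ and $L_1$ are $O(\alpha)$, we have $T=T_1+T_2+T_3+O(\alpha^5)$, where
$$T_i=\Big\langle L_1\,\partial_LP_i+M_1\,\partial_MP_i-\Big(M_0+\frac{\nu L_0}2\Big)P_i\Big\rangle$$
is evaluated at $(M_0,L_0)$. For $m=3$, we have $T=T_1+T_2$ exactly.

Let $\sigma_i=\langle S^{l-1}C^{2i}\rangle$, so that $\sigma_0>\sigma_1>\sigma_2>0$. Integration by parts gives
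$$\sigma_0=(l+1)\sigma_1,\qquad3\sigma_1=(l+3)\sigma_2,\qquad(l-2)\langle S^{l-3}C^{2i+2}\rangle=(2i+1)\sigma_i\quad(l\ge3).$$
Terms that are odd in $S$ or in $C$ have mean zero. In each bracket below, the three summands correspond in order to those in the definition of $T_i$.

Using $8s^2/\Lambda=4+2\alpha^2/\Lambda$, we get
$$\begin{aligned}
T_1&=\nu\alpha^2(2s)^{l+1}\Big[\frac{8s^2}\Lambda(\sigma_0+\sigma_1-2\sigma_2)-2l\Big(\sigma_1+\sigma_2-\frac{\alpha^2\sigma_1}\Lambda\Big)-2(\sigma_0-\sigma_2)\Big]\\
&=\frac{4\nu\alpha^4(2s)^{l+1}(\sigma_0-\sigma_2)}{\Lambda}.
\end{aligned}$$
Next,
$$\begin{aligned}
T_2&=l\nu^3\alpha^4(2s)^{l-1}\Big[\frac{4s^2}\Lambda(2\sigma_2+3\sigma_1-\sigma_0)+\frac{l-1}3\Big(6\sigma_1+2\sigma_2-\frac{\alpha^2}\Lambda(\sigma_0+3\sigma_1)\Big)+\frac23(\sigma_0+6\sigma_1+\sigma_2)\Big]\\
&=l\nu^3\alpha^42^{l-1}\Big(\frac23\sigma_0+8\sigma_1+2\sigma_2\Big)+O(\alpha^6).
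\end{aligned}$$
Finally, up to $O(\alpha^6)$,
$$\begin{aligned}
T_3&=\frac{l(l-1)}{48}\nu\alpha^42^{l+1}\big[16(\sigma_0+9\sigma_1+2\sigma_2)-4(\sigma_0+18\sigma_1+5\sigma_2)-4(\sigma_0+6\sigma_1+\sigma_2)\big]\\
&=\frac{l(l-1)}{6}\nu\alpha^42^{l+1}(\sigma_0+6\sigma_1+\sigma_2).
\end{aligned}$$

**Proof of the last two rows of Theorem 4.1.** For small $\alpha$, these formulas show that $T$ is positive and of exact order $\alpha^4$. If $\gamma\neq0$, the bracket in (14) therefore has the sign of $\gamma$. Lemma A.1 with $j=m+1$ finishes the proof. ∎

**Proof of Theorem 3.2.** Here $l=1$ and $(\sigma_0,\sigma_1,\sigma_2)=(1,\frac12,\frac38)$, so
$$T=\frac{10\nu\alpha^4s^2}\Lambda+\nu^3\alpha^4\Big(\frac{5s^2}\Lambda+\frac{35}{12}\Big)=\frac{5\alpha^4}{6n^3}\cdot\frac{12n^2+13-(3n^2+5)\alpha^2}{2-\alpha^2}.$$
Since $bc=-\frac1{48}$ and $c_+=0$, equation (14) reads $A(r)=\frac14Tr^8+O(r^{10})$. The coefficient $T$ is negative inside the stated window and positive outside its closure. We conclude by Lemma A.1 with $j=4$. ∎

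## D. Convergence from bounded sets

We prove Theorems 3.3 and 4.2 together. In the former $m=3$, and in the latter $m=2$.

Apply Lemma A.2 with $N=9$ to a disc twice as large as one containing all initializations in the coordinates (1). Write $|G_\alpha(z)|=r+d(\alpha,r)$ for $r=|z|$. The function $d$ is smooth, because $G_\alpha(r)/r=1+O(\alpha)$ is smooth. Let $\mathbb D_r=\{|z|\le r\}$ and $\mathcal D_r=\Psi_\alpha(\mathbb D_r)$.

### D.1. The area lost in one round

**Lemma D.1.** *For fixed $r>0$,*
$$\mu(F_\alpha\mathcal D_r)-\mu(\mathcal D_r)=-\alpha^mJ(r)+O(\alpha^{m+1}), \tag{15}$$
*where $J(r)/r^{2m+2}$ is positive and extends continuously to a positive value at $r=0$.*

*Proof.* The left side equals $\int_{\mathcal D_r}(e^\Delta-1)\,d\mu$. By (2), an update $u'=u+\tau g(u)$ has distortion
$$-\frac{\tau^2}2gg''+\tau^3\varrho+O(\tau^4),\qquad \varrho=\frac34gg'g''+\frac1{12}g^2g''',$$
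with all functions evaluated at $(u+u')/2$. Let $v_1=-gy\,\partial_x$ and $v_2=gx\,\partial_y$, so that $v=v_1+v_2=g\,\partial_\varphi$. Put
$$Q_g=\nu_gy^4gg'',\qquad Q_d=\nu_dx^4gg'',\qquad Q=Q_g+Q_d .$$
Relative to the start of the round, the midpoints of the generator's updates have mean displacement $\frac\alpha2v_1+O(\alpha^2)$. For the discriminator's updates, the mean displacement is $\alpha v_1+\frac\alpha2v_2+O(\alpha^2)$. Hence
$$\Delta=-\frac{\alpha^2}2\Big(Q+\frac\alpha2v_1Q\Big)-\frac{\alpha^3}4\,vQ_d+\alpha^3(\nu_d^2x^6-\nu_g^2y^6)\varrho+O(\alpha^4). \tag{16}$$
If $f'''>0$, this already proves the lemma, with
$$J(r)=\frac12\int_{\mathbb D_r}(\nu_gy^4+\nu_dx^4)\,g''\,dx\,dy .$$

Now consider the original loss, for which $g-1$ is odd. We treat the three terms of (16) in order.

*First term.* We need the shape of $\mathcal D_r$ to first order in $\alpha$. Write $|\Psi_\alpha^{-1}|^2=I+\alpha I_1+O(\alpha^2)$, where $I=x^2+y^2$. Expanding (1) gives
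$$I\circ F_\alpha-I=\alpha^2\big[v(ug)-ugg'(\nu_gy^2+\nu_dx^2)\big]+O(\alpha^3).$$
By Lemma A.2, the increment of $|\Psi_\alpha^{-1}|^2$ in one round is a function of $|\Psi_\alpha^{-1}|^2$ and $\alpha$, up to $O(\alpha^9)$. This increment is $O(\alpha^2)$, so its coefficient of $\alpha^2$ is a function $\phi(I)$. Thus $K=I_1+ug$ satisfies
$$\partial_\varphi K=ug'(\nu_gy^2+\nu_dx^2)+\phi(I)/g .$$
The first term on the right is odd in $y$. Integrating over a circle shows that $\phi=0$. It follows that $K$ is even in $y$.

Let $\Phi$ be the flow of $v_1$ for time $\alpha/2$. It preserves $\mu$, and $Q+\frac\alpha2v_1Q=Q\circ\Phi+O(\alpha^2)$. Since $v_1I=-2ug$, we have
$$\Phi(\mathcal D_r)=\{I+\alpha K+O(\alpha^2)\le r^2\}.$$
Up to a set of area $O(\alpha^2)$, this region is symmetric under $y\mapsto-y$. The density $Q/g$ is odd in $y$, so $\int_{\Phi(\mathcal D_r)}Q\,d\mu=O(\alpha^2)$. The first term of (16) therefore contributes $O(\alpha^4)$.

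*Second term.* The flow of $v$ preserves both $\mu$ and $\mathbb D_r$, so $\int_{\mathbb D_r}vQ_d\,d\mu=0$. This term also contributes $O(\alpha^4)$.

*Third term.* The part of $\varrho/g$ that is even in $u$ is $g'''/12$. Using the symmetry $x\leftrightarrow y$, we obtain (15) with
$$J(r)=\frac{\nu_g^2-\nu_d^2}{24}\int_{\mathbb D_r}(x^6+y^6)\,g'''(xy)\,dx\,dy .$$
Although $g'''$ changes sign, every circle contributes positively to this integral. To see this, note that on a circle $xy=\rho\sin t$ and $x^6+y^6=I^3(\frac14+\frac34\cos^2t)$, where $\rho=I/2$ and $t=2\varphi$. The partial fraction expansion of $\tanh$ gives
$$g(u)=1-\sum_a\frac{4u}{u^2+a^2},\qquad g'''(u)=-4\sum_a\operatorname{Re}\,\partial_a^3\frac1{a+iu},$$
where $a$ runs over $\pi,3\pi,5\pi,\dots$ With $w=\sqrt{a^2+\rho^2}$, we have the elementary means
$$\Big\langle\frac1{a+i\rho\sin t}\Big\rangle=\frac1w,\qquad\Big\langle\frac{\cos^2t}{a+i\rho\sin t}\Big\rangle=\frac{w-a}{\rho^2}.$$
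Applying $-\partial_a^3$ to these yields $15a^3/w^7-9a/w^5$ and $3a/w^5$, respectively. With the weights $\frac14$ and $\frac34$, the terms $a/w^5$ cancel, and
$$\Big\langle\Big(\frac14+\frac34\cos^2t\Big)g'''(\rho\sin t)\Big\rangle=15\sum_a\frac{a^3}{(a^2+\rho^2)^{7/2}}>0$$
for all $\rho\ge0$. Since $\nu_g>\nu_d$, this proves the lemma. ∎

### D.2. Proof of Theorems 3.3 and 4.2

Let $V(r)=\mu(\mathbb D_r)$. By Lemma A.2, $\mu(F_\alpha\mathcal D_r)=\mu(\mathcal D_{r+d(\alpha,r)})+O(\alpha^9)$. For fixed $r>0$, Lemma D.1 therefore gives
$$d(\alpha,r)=-\alpha^m\frac{J(r)}{V'(r)}+O(\alpha^{m+1}).$$
For fixed $\alpha>0$, the map $\Psi_\alpha$ satisfies (4) with $j=m$. Hence (5) and (6) give $d(\alpha,r)=O(r^{2m+1})$.

Since $d$ is smooth, Taylor's theorem in the two variables yields
$$d(\alpha,r)=-\alpha^mr^{2m+1}\tilde d(\alpha,r),\qquad\tilde d(0,r)=\frac{J(r)}{r^{2m+1}V'(r)},$$
with $\tilde d$ smooth. As $V'(r)=2\pi r\langle1/g\rangle$, Lemma D.1 shows that $\tilde d(0,\cdot)$ is positive, also at $r=0$. The remainder in Lemma A.2 is $O(\alpha^9r^9)$. Consequently, there are constants $C_1,C_2>0$ such that, for all small $\alpha$ and on the whole disc, one round changes the radius from $r>0$ to $r'$ with
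$$-C_2\alpha^mr^{2m}\le\log\frac{r'}r\le-C_1\alpha^mr^{2m}. \tag{17}$$

For constant $\alpha$, the orbit stays in the disc, and $r_{k+1}^{-2m}-r_k^{-2m}$ lies between two positive constants. Thus $r_k=\Theta(k^{-1/(2m)})$, which is the first assertion.

For nonincreasing $\alpha_k$, let $r_k$ be the radius of the $k$-th iterate in the coordinates $\Psi_{\alpha_k}$. The maps $\Psi_\alpha$ fix the origin and are smooth in $\alpha$. Passing from $\Psi_{\alpha_k}$ to $\Psi_{\alpha_{k+1}}$ therefore changes the logarithm of the radius by at most $C_3(\alpha_k-\alpha_{k+1})$, for some constant $C_3$.

By (17), the sequence $\log r_k+C_3\alpha_k$ is then nonincreasing. For small $\bar h$ the orbit thus stays in the disc, and $r_k$ has a limit. If $\sum\alpha_k^m=\infty$, the upper bound in (17) forces this limit to be zero. If $\sum\alpha_k^m<\infty$, the lower bound shows that $\log r_k$ is bounded below, so the limit is positive. ∎
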